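\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Amb}{\mathbf{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dn}{^{\downarrow}}

\begin{document}
\title{Hermite Functions Minimize Ridge-Convex Weighted Norms of Ambiguity Functions of Orthonormal Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sharp rearrangement inequality is proved for weighted $2$--norms of ambiguity functions on $L^2(\R)$. The weight may be any rotational average of an even, nonnegative, convex function of one phase space coordinate. For two orthonormal systems of arbitrary finite sizes, the total weighted cross ambiguity energy is then smallest for the first Hermite functions. The same holds for two mixed quantum states and their Fock rearrangements, and the cases of equality are determined. Admissible weights include $|x|^p$ for $p\geq1$ and the leakage weights $(\pi|x|^2-s)_+^\kappa$ for every $s\geq0$ and $\kappa\geq3/2$. The proof lifts each system to a function of a Gaussian random matrix and applies a subharmonicity argument.

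For flat scattering on a disc, Hermite systems are shown to be exactly optimal once the area exceeds a threshold, not made explicit, that depends on the two sizes. With one size fixed and the area tending to infinity, the optimum is also found to second order, uniformly in the other size. The flat case with arbitrary area and sizes remains open.
\end{abstract}

\section{Introduction}
For $x\in\R^2$ let $(S_xf)(t)=e^{2\pi ix_2t}f(t-x_1)$, and let
\[
\Amb_{g\gamma}(x)=\langle g,S_x\gamma\rangle
\]
be the cross ambiguity function of $g,\gamma\in L^2(\R)$. Inner products are antilinear in the first argument. Jung \cite{jung} studied the optimization of $\int|\Amb_{g\gamma}|^2C\,dx$ over both pulses. If $C$ is a scattering function, this is the mean gain of a doubly dispersive channel. It is also a pure state fidelity of the bosonic channel $\sigma\mapsto\int C(x)S_x\sigma S_x^*dx$. Using Lieb's inequality \cite{lieb}, he found the optimizers for Gaussian $C$ and gave an upper bound for flat $C$.

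Several transmit pulses, a bank of receive filters, or a mixed input state lead to the more general quantity
\begin{equation}
\W_C(\rho,\sigma)=\int C(x)\Tr\{\rho\,S_x\sigma S_x^*\}\,dx ,
\end{equation}
where $\rho,\sigma$ are positive trace class operators. For the projections $P,Q$ onto orthonormal systems $g_1,\dots,g_N$ and $\gamma_1,\dots,\gamma_M$ it reads
\[
\W_C(P,Q)=\sum_{i,j}\int|\Amb_{g_i\gamma_j}|^2C\,dx .
\]
Maximizing $\W_C(P,\sigma)$ over $P$ gives the sum of the $N$ largest eigenvalues of the channel output. The fidelity is the first of these sums.

Let $\rho\dn$ be the operator that has the eigenvalues of $\rho$, in decreasing order, on the Hermite functions $h_0,h_1,\dots$. The natural analogue of Riesz's rearrangement inequality would be
\begin{equation}\label{eq:riesz}
\W_C(\rho,\sigma)\geq\W_C(\rho\dn,\sigma\dn)
\end{equation}
for radial nondecreasing weights $C$. Since $\W_1=\Tr\rho\,\Tr\sigma$, this amounts to the reverse inequality for radial nonincreasing scattering functions.

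The following cases of \eqref{eq:riesz} are known.
\begin{itemize}
\item For Gaussian scattering it follows from the theorem of De Palma, Trevisan and Giovannetti \cite{dtg}, which extends \cite{mgh}. Superposition then covers $|x|^p$ for $0<p\leq2$. The case $p=2$ is a form of the sharp mean--dispersion principle \cite{jp}.
\item If $\sigma$ is fixed to be the Gaussian pulse, it follows from \cite{daub}. In that case even the weight can be rearranged \cite{depalma,nt,abreu}.
\item For a single pulse and any disc it was proved by Gr\"ochenig and Nicola \cite{gn} from the results of \cite{flandrin,lo}. They treat $g=\gamma$, and their argument applies to two pulses as well.
\end{itemize}
For orthonormal systems with an arbitrary window, Alvarez, Camper and Mitkovski \cite{acm} give lower bounds on radial moments that are sharp to leading order as $N\to\infty$. It is also shown in \cite{gn} that the weight cannot in general be rearranged once the window is free. A proof of \eqref{eq:riesz} should therefore be expected to use the rotational symmetry of $C$.

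Here \eqref{eq:riesz} is proved for all $\rho,\sigma$ and for a class of convex weights. The class contains weights that vanish on a disc of any prescribed area, which no superposition of Gaussians provides. The rotation angle is made complex, and the inequality becomes the mean value inequality for a subharmonic function.

Two classical tools enter: the description of free fermions by a Hermitian matrix model \cite{bipz}, and the convexity of trace functions \cite{davis,lp}. Correlation inequalities for squares of Wiener chaos elements were obtained by Ornstein--Uhlenbeck interpolation in \cite{mnpp}. The use of harmonic extensions below is in the spirit of Kiselman's minimum principle \cite{kiselman}.

\section{Main Results}
Two lemmas lead to a comparison in convex order and from there to the main theorem. Leakage weights are then treated as a special case, followed by two results on flat scattering. Throughout, $d\theta$ is the probability measure on $\T=\R/2\pi\mathbb Z$.

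\begin{definition}
On a finite-dimensional Euclidean space $E$ let $\mu$ be the standard Gaussian measure. The $L$th \emph{chaos} consists of the complex polynomials of degree at most $L$ that are orthogonal in $L^2(\mu)$ to all polynomials of lower degree. If $G=\sum_LG_L$ is the chaos expansion of $G\in L^2(\mu)$, put
\[
G^\theta=\sum_Le^{iL\theta}G_L .
\]
\end{definition}
This operation is unitary, and it respects tensor products and orthogonal changes of variables.

Let $H_n$ be the orthonormal polynomials of $\mu$ on $\R$. Then $h_n(t)=2^{1/4}H_n(2\sqrt\pi\,t)e^{-\pi t^2}$. Denote by $g\mapsto\tilde g$ the unitary map with $h_n\mapsto H_n$, and by $\Pi_g$ the projection onto $g$.

\begin{definition}
Let $\rho=\sum_{n\geq0}p_n\Pi_{g_n}$ with orthonormal $g_n$ and summable $p_0\geq p_1\geq\dots\geq0$. Its \emph{Fock rearrangement} and its \emph{quadrature distributions} are
\[
\rho\dn=\sum_np_n\Pi_{h_n},\qquad m_\rho^\theta=\sum_np_n|\tilde g_n^\theta|^2\mu .
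\]
For $\rho\dn$ this measure does not depend on $\theta$, and it is written $m_{\rho\dn}$.
\end{definition}

\begin{definition}
For Borel $f:\R\to[0,\infty)$ and $e_\theta=(\cos\theta,-\sin\theta)$ put
\[
C_f(x)=\int_\T f(2\sqrt\pi\,x\cdot e_\theta)\,d\theta .
\]
A weight is \emph{ridge-convex} if it equals $C_f$ for an even convex $f\geq0$.
\end{definition}

Plancherel's theorem gives
\[
\int|\Amb_{g\gamma}(x)|^2dx_2=\int|g(t)|^2|\gamma(t-x_1)|^2dt .
\]
Applying $h_n\mapsto e^{in\theta}h_n$ to both functions rotates $|\Amb_{g\gamma}|$ \cite[Ch.~4]{folland}. Hence the image of $\Tr\{\rho S_x\sigma S_x^*\}dx$ under $x\mapsto2\sqrt\pi\,x\cdot e_\theta$ is the image of $m_\rho^\theta\otimes m_\sigma^\theta$ under $(\xi,\eta)\mapsto\xi-\eta$. In particular
\begin{equation}\label{eq:marg}
\W_{C_f}(\rho,\sigma)=\int_\T\iint f(\xi-\eta)\,dm^\theta_\rho(\xi)\,dm^\theta_\sigma(\eta)\,d\theta .
\end{equation}

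The analytic core of the argument is the following lemma.

\begin{lemma}\label{lem:sub}
Let $F:E\to[0,\infty)$ be convex, let $G\in L^2(\mu)$, and let $q\in L^1(\T;E)$ have mean $q_0$. Put
\[
I(G,q)=\int_\T\int|G^\theta(\xi)|^2F(\xi+q(\theta))\,d\mu(\xi)\,d\theta .
\]
Then
\begin{equation}\label{eq:sub}
I(G,q)\geq\|G\|^2\int F(\xi+q_0)\,d\mu(\xi).
\end{equation}
If $F$ is Lipschitz, $q=0$ and equality holds, then $G$ depends only on the orthogonal projection of $\xi$ onto
\[
V_F=\{v:\ F(\cdot+tv)=F\text{ for all }t\in\R\}.
\]
\end{lemma}

\begin{proof}
\emph{Reductions.} The convex Lipschitz functions $\inf_y\{F(y)+j|\xi-y|\}$ increase to $F$, so $F$ may be assumed Lipschitz. Then
\[
I(G,q')\leq I(G,q)+\operatorname{Lip}(F)\|G\|^2\|q-q'\|_1 ,
\]
so $q$ may be assumed to be a trigonometric polynomial.

Let $k_\nu$ be the Fej\'er kernel. The polynomials $G^{(\nu)}=\int_\T k_\nu(\vartheta)G^\vartheta d\vartheta$ converge to $G$ in $L^2(\mu)$. By Jensen's inequality,
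\[
I(G^{(\nu)},q)\leq\int_\T k_\nu(\vartheta)\,I(G,q(\cdot-\vartheta))\,d\vartheta ,
\]
and the right side is at most $I(G,q)+o(1)$. So $G$ may be assumed to be a polynomial.

\emph{Extension to the disc.} For $0\leq r\leq1$ let
\[
F_r(y)=\int F(y+\sqrt{1-r^2}\,\eta)\,d\mu(\eta).
\]
This function is convex, it is smooth for $r<1$, and $F_0$ extends to an entire function. For $u=re^{i\theta}$ and $y\in E$ put
\[
\Lambda_{A,B}(u,y)=\int\overline{A^\theta(\xi)}\,B^\theta(\xi)\,F_r(y+r\xi)\,d\mu(\xi).
\]

Take orthonormal coordinates, and let $\varepsilon_a(\xi)=e^{a\cdot\xi-a\cdot a/2}$ for complex vectors $a$. Then $\varepsilon_a^\theta=\varepsilon_{e^{i\theta}a}$ and $\overline{\varepsilon_a}\,\varepsilon_b=e^{\bar a\cdot b}\varepsilon_{\bar a+b}$. Also
\[
\int\varepsilon_c(\xi)F_r(y+r\xi)\,d\mu(\xi)=F_0(y+rc),
\]
for real $c$ by translation and for complex $c$ by analyticity. Therefore
\[
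\Lambda_{\varepsilon_a,\varepsilon_b}(u,y)=e^{\bar a\cdot b}F_0(y+\bar u\bar a+ub).
\]

The Taylor coefficients of $\varepsilon_a$ in $a$ span the polynomials, and $\partial_j\varepsilon_a=a_j\varepsilon_a$. Comparing coefficients shows that, for polynomials $A$ and $B$, the function $\Lambda_{A,B}$ is a polynomial in $u,\bar u$ with coefficients smooth in $y$, and that
\begin{equation}\label{eq:cr}
\begin{split}
\partial_u\Lambda_{A,B}&=\sum_j\partial_{y_j}\Lambda_{A,\partial_jB},\\
\partial_{\bar u}\Lambda_{A,B}&=\sum_j\partial_{y_j}\Lambda_{\partial_jA,B}.
\end{split}
\end{equation}

\emph{Subharmonicity.} Write the harmonic extension of $q$ as $y(u)=q_0+\zeta(u)+\overline{\zeta(u)}$, where $\zeta$ is a holomorphic polynomial with $\zeta(0)=0$. Put
\[
\omega(u)=\Lambda_{G,G}(u,y(u)),\qquad K_j=\partial_jG+\zeta_j'(u)G .
\]
By \eqref{eq:cr}, $\partial_u\omega=\sum_j\partial_{y_j}\Lambda_{G,K_j}$. Since $K_j$ is holomorphic in $u$, a second use of \eqref{eq:cr} gives, for $r<1$,
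\begin{equation}\label{eq:levi}
\partial_{\bar u}\partial_u\omega=\int\sum_{j,l}\overline{K_l^\theta}\,K_j^\theta\,(\partial_j\partial_lF_r)(y(u)+r\xi)\,d\mu .
\end{equation}
This is nonnegative because $F_r$ is convex. Thus $\omega$ is subharmonic in the unit disc and continuous on its closure. Its boundary mean is $I(G,q)$, and $\omega(0)=\|G\|^2F_0(q_0)$. This proves \eqref{eq:sub}.

\emph{Equality.} Parseval's identity in $\theta$ gives $I(G,0)=\sum_LI(G_L,0)$. Equality for $G$ therefore forces equality for every polynomial $G_L$, and the corresponding $\omega$ is harmonic.

By \eqref{eq:levi} at $u=1/2$, the real and imaginary parts of $\nabla G_L(\xi)$ lie in the kernel of the Hessian of $F_{1/2}$ at $\xi/2$, for every $\xi$. If $v$ lies in such a kernel, the positive measure $\partial_v^2F$ has a vanishing Gaussian integral and is therefore zero. Then $F$ is affine along $v$, and it is constant along $v$ because $F\geq0$. Hence all derivatives of $G_L$ in directions orthogonal to $V_F$ vanish.
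\end{proof}

Lemma \ref{lem:sub} compares every state with the Gaussian one, and it takes no account of orthogonality. The next step makes the first $N$ Hermite functions into the Gaussian state of a larger space.

Let $\mathbb H_N$ be the space of Hermitian $N\times N$ matrices, with inner product $\Tr XY$. Write $\xi_1(X),\dots,\xi_N(X)$ for the eigenvalues of $X$. For the projection $P$ onto an orthonormal system $g_1,\dots,g_N$ put
\[
\Psi_P(\xi)=\frac{\det[\tilde g_i(\xi_j)]}{\sqrt{N!}},\qquad
G_P(X)=\frac{\Psi_P(\xi(X))}{\Psi_{P\dn}(\xi(X))}.
\]
Up to a phase, these functions depend only on $P$. The denominator is a multiple of the Vandermonde determinant $\Delta$, and $G_{P\dn}=1$.

\begin{lemma}\label{lem:lift}
(a) The function $G_P$ is a unit vector in $L^2(\mathbb H_N,\mu)$. For Borel $\varphi\geq0$,
\[
\int\sum_i\varphi(\xi_i(X))\,|G_P^\theta(X)|^2d\mu(X)=\int\varphi\,dm_P^\theta .
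\]
(b) If $F:\R^k\to\R$ is convex, then
\[
\widehat F(X_1,\dots,X_k)=\sum_{i_1,\dots,i_k}F\big(\xi_{i_1}(X_1),\dots,\xi_{i_k}(X_k)\big)
\]
is convex on $\mathbb H_{N_1}\oplus\dots\oplus\mathbb H_{N_k}$.

\noindent(c) If $G_P(X)G_Q(Y)$ depends only on $\Tr X+\Tr Y$, then $P=S_xP\dn S_x^*$ and $Q=S_xQ\dn S_x^*$ with the same $x\in\R^2$.
\end{lemma}

\begin{proof}
(a) By Weyl's integration formula, the unordered eigenvalues of a standard Gaussian $X\in\mathbb H_N$ have the law $|\Psi_{P\dn}|^2\mu$. Division by $\Psi_{P\dn}$ is therefore a unitary map from the antisymmetric functions in $L^2(\R^N,\mu)$ onto the conjugation invariant functions in $L^2(\mathbb H_N,\mu)$.

Antisymmetric polynomials are divisible by $\Delta$, and symmetric polynomials are generated by power sums. So this map takes the antisymmetric polynomials of degree at most $L+\binom N2$ onto the invariant polynomials of degree at most $L$. Antisymmetrization and averaging over conjugations are orthogonal projections that do not raise degrees. Passing to successive orthogonal complements therefore shows that the antisymmetric part of chaos $L+\binom N2$ is mapped into chaos $L$.

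It follows that $|G_P^\theta|=|\Psi_P^\theta/\Psi_{P\dn}|$. Under $|G_P^\theta|^2\mu$ the eigenvalues thus have the law $|\Psi_P^\theta|^2\mu$. Since $\Psi_P^\theta$ is the normalized determinant of the orthonormal functions $\tilde g_i^\theta$, each one-dimensional marginal of this law is $m_P^\theta/N$.

(b) Choose an orthonormal basis in each $\mathbb C^{N_l}$, and replace the eigenvalues in $\widehat F$ by the diagonal entries in these bases. The result is a convex function. The diagonal of a Hermitian matrix is the image of its spectrum under a doubly stochastic matrix, so by Jensen's inequality this function is at most $\widehat F$. Equality holds for eigenbases. Thus $\widehat F$ is a supremum of convex functions.

(c) Let $A=G_P*\mu$ and $B=G_Q*\mu$. Convolution with $\mu$ is injective on $L^2(\mu)$, yields real analytic functions, and maps each exponential to a multiple of itself. The product $A(X)B(Y)$ again depends only on $\Tr X+\Tr Y$. Wherever it is nonzero,
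\[
\nabla A(X)/A(X)=\alpha I_N,\qquad\nabla B(Y)/B(Y)=\alpha I_M
\]
with the same $\alpha\in\mathbb C$. This number depends neither on $Y$ nor on $X$.

Hence $G_P$ and $G_Q$ are multiples of $e^{\alpha\Tr X}$ and $e^{\alpha\Tr Y}$. So $\Psi_P$ is a multiple of $\det[\xi_j^{i-1}e^{\alpha\xi_j}]$, and likewise for $\Psi_Q$. These are the determinants of the shifted Hermite systems with $\alpha=\sqrt\pi(x_1+ix_2)$. A nonzero exterior product determines the span of its factors, which proves the claim.
\end{proof}

Together the lemmas compare quadratures, measured at a common random angle, in convex order.

\begin{proposition}\label{prop:order}
Let $\rho_1,\dots,\rho_k$ be positive trace class operators on $L^2(\R)$. Put $m^\theta=\bigotimes_lm^\theta_{\rho_l}$ and $m\dn=\bigotimes_lm_{\rho_l\dn}$. For every convex $F:\R^k\to[0,\infty)$ and every $q\in L^1(\T;\R^k)$ with mean $q_0$,
\[
\int_\T\int F(\xi+q(\theta))\,dm^\theta(\xi)\,d\theta\geq\int F(\xi+q_0)\,dm\dn(\xi).
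\]
\end{proposition}

\begin{proof}
Every $\rho$ can be written as
\begin{equation}\label{eq:layer}
\rho=\sum_{N\geq1}(p_{N-1}-p_N)P_N,\qquad P_N=\sum_{n<N}\Pi_{g_n},
\end{equation}
and $\rho\dn$ is the same sum with $P_N\dn$. So it suffices to treat projections $\rho_l$ of finite ranks $N_l$. Apply Lemma \ref{lem:sub} on $\bigoplus_l\mathbb H_{N_l}$ to the convex function $\widehat F$, the vector $\bigotimes_lG_{\rho_l}$ and the shift $(q_l(\theta)I_{N_l})_l$. By Lemma \ref{lem:lift}(a), the two sides of \eqref{eq:sub} are the two sides of the claim.
\end{proof}

The main theorem now follows.

\begin{theorem}\label{thm:main}
Let $C$ be ridge-convex, and let $\rho,\sigma$ be nonzero positive trace class operators on $L^2(\R)$. Then
\[
\W_C(\rho,\sigma)\geq\W_C(\rho\dn,\sigma\dn).
\]
If $C$ is not constant and the right side is finite, equality holds if and only if $\rho=S_x\rho\dn S_x^*$ and $\sigma=S_x\sigma\dn S_x^*$ with the same $x\in\R^2$.
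\end{theorem}

\begin{proof}
Let $C=C_f$ with $f\geq0$ even and convex. The inequality follows from \eqref{eq:marg} and Proposition \ref{prop:order}, with $F(\xi,\eta)=f(\xi-\eta)$ and $q=0$. A common shift of $\rho$ and $\sigma$ does not change $\W_C$, so the stated condition implies equality.

Conversely, suppose that equality holds, first for projections $P,Q$. Choose $b>0$ at which $f$ has a positive derivative. Let $f_1=f$ on $[-b,b]$, and continue $f_1$ by its tangents outside this interval. Both $f_1$ and $f-f_1$ are even, convex and nonnegative. Equality therefore holds for the Lipschitz function $f_1$ as well.

Since $f_1(\xi)\to\infty$ as $|\xi|\to\infty$, the function $\sum_{i,j}f_1(\xi_i(X)-\xi_j(Y))$ is invariant only along the line spanned by $(I_N,I_M)$. By Lemma \ref{lem:sub}, $G_P(X)G_Q(Y)$ depends only on $\Tr X+\Tr Y$. Lemma \ref{lem:lift}(c) gives the common shift.

For general $\rho,\sigma$, equality must hold for each pair of projections that occur with positive coefficients in the two expansions \eqref{eq:layer}. Either member of a pair determines the shift, through its mean time and frequency. So the shift is the same for all pairs.
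\end{proof}

The first special case concerns the energy outside the disc $U_s=\{x:\pi|x|^2\leq s\}$ of area $s$. For $\kappa\geq0$ let
\[
f_{\kappa,s}(\xi)=|\xi|\,(\xi^2-4s)^{\kappa-1/2}\quad\text{if }\xi^2>4s,
\]
and $f_{\kappa,s}(\xi)=0$ otherwise. With $R=2\sqrt\pi|x|$, the substitution $v=R\sin\theta$ in $\int_\T f_{\kappa,s}(R\cos\theta)d\theta$ gives
\begin{equation}\label{eq:abel}
C_{f_{\kappa,s}}(x)=\frac{4^\kappa}{\pi}\,\mathrm B\big(\tfrac12,\kappa+\tfrac12\big)\,(\pi|x|^2-s)_+^\kappa .
\end{equation}
For $\kappa=0$ this is the characteristic function of $\R^2\setminus U_s$.

\begin{corollary}\label{cor:leak}
Let $s\geq0$ and $\kappa\geq3/2$, or let $s=0$ and $\kappa\geq1/2$. Among all orthonormal systems $(g_i)_{i\leq N}$ and $(\gamma_j)_{j\leq M}$, the sum
\[
\sum_{i,j}\int(\pi|x|^2-s)_+^\kappa\,|\Amb_{g_i\gamma_j}(x)|^2dx
\]
is minimal exactly when they span the same spaces as $(S_xh_n)_{n<N}$ and $(S_xh_n)_{n<M}$, for a common $x$. For $M=1$ and $s=0$ the minimum is
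\begin{equation}\label{eq:moment}
\frac{\Gamma(N+1+\kappa)}{(1+\kappa)\,\Gamma(N)} .
\end{equation}
\end{corollary}

\begin{proof}
For $\kappa\geq3/2$, the function $f_{\kappa,s}$ is a product of nonnegative, nondecreasing, convex functions of $|\xi|$, so it is convex. Also $f_{\kappa,0}=|\xi|^{2\kappa}$ is convex for $\kappa\geq1/2$. Thus Theorem \ref{thm:main} applies.

With $t=\pi|x|^2$ one has $|\Amb_{h_nh_0}|^2=t^ne^{-t}/n!$. For $M=1$ and $s=0$ the minimum is therefore $\sum_{n<N}\Gamma(n+1+\kappa)/n!$, which equals \eqref{eq:moment} by induction on $N$.
\end{proof}

The bound of \cite{acm} gives $N^{1+\kappa}/(1+\kappa)$ in place of \eqref{eq:moment}.

Flat scattering corresponds to $\kappa=0$, where $f_{0,s}$ is not convex. Proposition \ref{prop:order} nevertheless governs this case for large discs. Put
\[
T_s(\sigma)=\int_{U_s}S_x\sigma S_x^*\,dx ,
\]
so that $\W_{\chi_{U_s}}(P,\sigma)=\Tr PT_s(\sigma)$. For a density operator $\sigma$ one has $0\leq T_s(\sigma)\leq1$ and $\Tr T_s(\sigma)=s$. Put also
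\[
a_\phi(\sigma)=\int_\T\int_\R\phi\big(m_\sigma^\theta((\xi,\infty))\big)\,d\xi\,d\theta .
\]
The following is \cite[Theorem 2.4]{oldfield}, applied to a disc and to the Wigner function of $\sigma$, in the present normalization.

\begin{theorem}[Oldfield]\label{thm:old}
Let the density operator $\sigma$ be a finite mixture of projections onto Schwartz functions. Let $\phi\in C^\infty(\R)$ with $\phi(0)=\phi(1)=0$. Then, as $s\to\infty$,
\[
\Tr\phi(T_s(\sigma))=\sqrt s\,a_\phi(\sigma)+O(1).
\]
\end{theorem}

In the next statement no regularity of the windows is assumed, and they may depend on $s$ and $N$.

\begin{corollary}\label{cor:flat}
Fix a density operator $\sigma_0=\sigma_0\dn$ of finite rank. Let $E(N,s)$ be the supremum of $\Tr PT_s(\sigma)$ over all projections $P$ of rank $N$ and all $\sigma$ with $\sigma\dn=\sigma_0$. As $s\to\infty$, uniformly in $N\geq1$,
\[
E(N,s)=s-\sqrt s\int\Big(\xi-\frac{N-s}{\sqrt s}\Big)_+dm_{\sigma_0}(\xi)+o(\sqrt s).
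\]
The same expansion is attained by $\sigma_0$ and a projection onto $N$ suitable Hermite functions.
\end{corollary}

\begin{proof}
For $0\leq\lambda\leq1$ let $\phi_\lambda(t)=\min\{t,\lambda\}-\lambda t$ and $\ell_\lambda(y)=y_+-\lambda y$. Write $a(\lambda)=a_{\phi_\lambda}(\sigma_0)$. Until the last step, fix $0<\lambda<1$.

\emph{The coefficient.} Let $m$ be a probability measure without atoms, and let $m((q,\infty))=\lambda$. Splitting the integral at $q$ gives
\[
\int\phi_\lambda\big(m((\xi,\infty))\big)d\xi=\int\ell_\lambda(\xi-q)\,dm(\xi),
\]
and this $q$ minimizes the right side.

Let $q(\theta)$ be the smallest such point for $m_\sigma^\theta$. It is bounded and measurable, since $\theta\mapsto m_\sigma^\theta$ is continuous in total variation. Apply Proposition \ref{prop:order} with $k=1$, $F=\ell_\lambda$ and the shift $-q$. It yields
\begin{equation}\label{eq:coef}
a_{\phi_\lambda}(\sigma)\geq\min_{c\in\R}\int\ell_\lambda(\xi-c)\,dm_{\sigma_0}=a(\lambda)
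\end{equation}
whenever $\sigma\dn=\sigma_0$.

\emph{Compactness.} Put
\begin{align*}
b_s(\lambda)&=s^{-1/2}\inf_{\sigma\dn=\sigma_0}\Tr\phi_\lambda(T_s(\sigma)),\\
b_s^0(\lambda)&=s^{-1/2}\Tr\phi_\lambda(T_s(\sigma_0)).
\end{align*}
The quotient $\phi_\lambda(t)/(t(1-t))$ extends to a positive continuous function on $[0,1]$. Approximate it uniformly by polynomials and use Theorem \ref{thm:old}. This gives $b_s^0(\lambda)\to a(\lambda)$.

Choose $s_j\to\infty$ and $\sigma_j$ that realize $\liminf_sb_s(\lambda)$. Then $T_j=T_{s_j}(\sigma_j)$ satisfies $\Tr(T_j-T_j^2)=O(\sqrt{s_j})$. The function $k_j(x)=\Tr\{\sigma_jS_x\sigma_jS_x^*\}$ is a probability density, and
\begin{align*}
\Tr(T_j-T_j^2)&=\int k_j(x)\,|U_{s_j}\setminus(U_{s_j}+x)|\,dx\\
&\geq c_0\sqrt{s_j}\int k_j(x)\min\{|x|,\sqrt{s_j}\}\,dx
\end{align*}
with an absolute constant $c_0>0$. Hence the densities $k_j$ are tight.

The two marginals of $k_j$ are the symmetrizations of the time and frequency distributions of $\sigma_j$. These distributions are therefore tight once they are centred at their medians. The centring is a time--frequency shift of $\sigma_j$, which leaves the spectrum of $T_j$ unchanged. The $\sigma_j$ have the same finitely many positive eigenvalues, so the corresponding eigenvectors are precompact in $L^2(\R)$ by the Kolmogorov--Riesz theorem. Along a subsequence, $\sigma_j\to\sigma$ in trace norm, with $\sigma\dn=\sigma_0$.

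\emph{Lower bound.} Fix $\delta>0$ and $\psi\in C_c^\infty(0,1)$ with $0\leq\psi\leq(\phi_\lambda-\delta)_+$. Let $\sigma'$ be as in Theorem \ref{thm:old}, with $\|\sigma'-\sigma\|_1<\delta$. For large $j$,
\[
\|T_j-T_{s_j}(\sigma')\|\leq\|\sigma_j-\sigma'\|_1<\delta ,
\]
so corresponding eigenvalues differ by less than $\delta$. Since $\phi_\lambda$ is nonnegative and $1$--Lipschitz on $[0,1]$,
\[
\Tr\phi_\lambda(T_j)\geq\Tr\psi(T_{s_j}(\sigma'))=\sqrt{s_j}\,a_\psi(\sigma')+O(1).
\]
Thus $\liminf_sb_s(\lambda)\geq a_\psi(\sigma')$. Let first $\sigma'\to\sigma$, and then $\delta\to0$ and $\psi\to\phi_\lambda$ pointwise. Fatou's lemma and \eqref{eq:coef} give $\liminf_sb_s(\lambda)\geq a(\lambda)$. Since $b_s\leq b_s^0$, both converge to $a$ on $(0,1)$.

\emph{Conclusion.} The functions $b_s$ and $b_s^0$ are nonnegative and concave in $\lambda$, so the convergence is locally uniform on $(0,1)$. Any such function $b$ satisfies $b(\lambda)\leq2b(\epsilon)$ for $\lambda\leq\epsilon\leq1/2$, and similarly near $1$. As $a(\lambda)$ tends to zero at both endpoints, the convergence is uniform on $[0,1]$.

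The sum of the $N$ largest eigenvalues of $T=T_s(\sigma)$ is
\begin{multline*}
\min_{0\leq\lambda\leq1}\{\lambda N+\Tr(T-\lambda)_+\}\\
=s-\max_{0\leq\lambda\leq1}\{\Tr\phi_\lambda(T)-\lambda(N-s)\}.
\end{multline*}
The measure $m_{\sigma_0}$ has mean zero. The formula for $a$ in \eqref{eq:coef} therefore gives $a(\lambda)-\lambda c\leq\int(\xi-c)_+dm_{\sigma_0}$, with equality at $\lambda=m_{\sigma_0}((c,\infty))$. Taking $c=(N-s)/\sqrt s$ proves the expansion, both for the supremum and for $\sigma_0$.

Finally, $T_s(\sigma_0)$ commutes with the rotations $h_n\mapsto e^{in\theta}h_n$. It is therefore diagonal in the Hermite basis.
\end{proof}

If both sizes are fixed, Hermite systems are exactly optimal on large discs. The proof combines \eqref{eq:marg} with the passage to a relative coordinate, which is used for one pulse in \cite{gn}.

\begin{theorem}\label{thm:large}
For all $N,M\geq1$ there is $s_0(N,M)<\infty$ with the following property. If $s\geq s_0(N,M)$ and $P,Q$ are projections of ranks $N,M$, then
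\[
\W_{\chi_{U_s}}(P,Q)\leq\W_{\chi_{U_s}}(P\dn,Q\dn).
\]
Equality holds if and only if $(P,Q)$ is a common time--frequency shift of $(P\dn,Q\dn)$.
\end{theorem}

\begin{proof}
Put $K=N+M-1$. On $\R^N\times\R^M$ choose orthonormal coordinates that include
\[
z=\frac{\xi_1-\eta_1}{\sqrt2},\qquad w=\frac{\sum_i\xi_i+\sum_j\eta_j}{\sqrt{N+M}} .
\]
Expand $\Psi\in L^2(\mu)$ as $\sum_nH_n(z)\Psi_n$ with $\Psi_n$ independent of $z$, and let $\pi_n(\Psi)=\|\Psi_n\|^2$. By \eqref{eq:marg}, \eqref{eq:abel} and Parseval's identity in $\theta$,
\begin{equation}\label{eq:leak}
1-\frac{\W_{\chi_{U_s}}(P,Q)}{NM}=\sum_n\pi_n(\Psi_P\otimes\Psi_Q)\,v_n(s),
\end{equation}
where $v_n(s)=\int f_{0,s}(\sqrt2z)H_n(z)^2d\mu(z)\geq0$.

\emph{The numbers $v_n$.} The substitution $z^2=y^2+2s$ gives
\[
e^sv_n(s)=\int H_n\big(\sqrt{y^2+2s}\big)^2d\mu(y).
\]
This is a polynomial in $s$ of degree $n$ with positive leading coefficient.

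Write $n=2l+\epsilon$ with $\epsilon\in\{0,1\}$, and let $\alpha=\epsilon-\frac12$. Then $H_n(z)$ is a multiple of $z^\epsilon L_l^{(\alpha)}(z^2/2)$. Since $y^2+2s\geq y^2$,
\[
e^sv_n(s)\geq\|L_l^{(\alpha)}(\cdot+s)\|^2/\|L_l^{(\alpha)}\|^2,
\]
with norms taken in $L^2((0,\infty),t^\alpha e^{-t}dt)$. The Laguerre polynomials satisfy
\[
L_l^{(\alpha)}(t+s)=\sum_{k=0}^lL_{l-k}^{(\alpha)}(t)L_k^{(-1)}(s)
\]
and $\|L_{j-1}^{(\alpha)}\|^2/\|L_j^{(\alpha)}\|^2=j/(j+\alpha)\geq2/3$. By orthogonality, $e^sv_n(s)\geq(2/3)^KL_K^{(-1)}(s)^2$ for all $n\geq2K$. Together with the finitely many cases $K\leq n<2K$, this gives a constant $c_K>0$ such that
\begin{equation}\label{eq:vn}
\inf_{n\geq K}v_n(s)\geq c_Ks^Ke^{-s}\quad\text{for large }s.
\end{equation}

\emph{The numbers $\pi_n$.} Let $\mathcal K_D$ consist of the elements of the $D$th chaos that are antisymmetric in $\xi$, antisymmetric in $\eta$, and independent of $w$. There is an orthogonal expansion
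\[
\Psi_P\otimes\Psi_Q=\sum_{k,D}H_k(w)\Psi_{k,D},\qquad\Psi_{k,D}\in\mathcal K_D .
\]
The gradings by Hermite degree in $z$, by Hermite degree in $w$, and by chaos commute. Hence $\pi_n(\Psi_P\otimes\Psi_Q)=\sum_{k,D}\pi_n(\Psi_{k,D})$.

Let $V=\Psi_{P\dn}\otimes\Psi_{Q\dn}$, a multiple of $\Delta(\xi)\Delta(\eta)$, and let $D_0$ be its total degree. Every element of $\mathcal K_D$ is divisible by $V$. So $\mathcal K_D=0$ for $D<D_0$, and $\mathcal K_{D_0}=\mathbb CV$. The degree of $V$ in $z$ is $K-1$, whence
\begin{equation}\label{eq:vac}
\sum_n\pi_n(V)v_n(s)=O(s^{K-1}e^{-s}).
\end{equation}

Now let $\Psi\in\mathcal K_D$ be a unit vector with $D>D_0$, and put $\tau(\Psi)=\sum_{n\geq K}\pi_n(\Psi)$. The polynomial $\Psi/V$ is nonconstant, independent of $w$, and symmetric in each group of variables. If it were independent of $z$, it would be annihilated by $\partial_w$ and by all $\partial_{\xi_i}-\partial_{\eta_j}$, and so it would be constant. Therefore $\Psi$ has degree at least $K$ in $z$, and $\tau(\Psi)>0$.

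For large $D$ there is a uniform bound. The components of $\nabla\Psi$ sum to zero, so expanding the squares gives
\[
\sum_{i,j}|\partial_{\xi_i}\Psi-\partial_{\eta_j}\Psi|^2\geq|\nabla\Psi|^2 .
\]
Integrate, and use antisymmetry and $\|\nabla\Psi\|^2=D$. This yields
\[
\frac D{2NM}\leq\|\partial_z\Psi\|^2=\sum_{n\leq D}n\,\pi_n(\Psi)\leq K+D\,\tau(\Psi).
\]
So $\tau(\Psi)\geq1/(4NM)$ for $D\geq4NMK$. The remaining spaces $\mathcal K_D$ are finite in number and in dimension. By compactness there is $\tau_0>0$ with $\tau(\Psi)\geq\tau_0$ for all unit vectors $\Psi\in\mathcal K_D$ and all $D>D_0$.

By \eqref{eq:vn} and \eqref{eq:vac}, for $s$ beyond a threshold depending only on $N$ and $M$, every such vector satisfies
\[
\sum_n\pi_n(\Psi)v_n(s)\geq\tau_0c_Ks^Ke^{-s}>\sum_n\pi_n(V)v_n(s).
\]
With \eqref{eq:leak} this proves the inequality. Equality forces $\Psi_{k,D}=0$ for all $D>D_0$. Then $(\Psi_P\otimes\Psi_Q)/V$ depends only on $w$, and Lemma \ref{lem:lift}(c) applies. The converse follows from shift invariance.
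\end{proof}

By symplectic covariance, the results on ambiguity functions carry over from discs to centred ellipses of the same area. The Hermite functions are then replaced by their dilated and chirped versions.

\emph{Example:} Consider one normalized transmit pulse and two orthonormal receive filters. For every $s\geq0$, Corollary \ref{cor:leak} gives the sharp bound
\[
\sum_{i=1}^2\int(\pi|x|^2-s)_+^2|\Amb_{g_i\gamma}(x)|^2dx\geq(2s+8)e^{-s}.
\]
Next let the scattering function be $\chi_{U_s}/s$, and let the receiver use $\lfloor s\rfloor$ orthonormal filters. By Corollary \ref{cor:flat}, the best joint design misses the fraction $(1+o(1))(2\pi s)^{-1/2}$ of the energy of one pulse. For two orthogonal pulses of equal power one has $m_{\sigma_0}=\frac12(1+\xi^2)\mu$, and the smallest missed fraction is asymptotically $3/2$ times as large.

\section{Conclusions}
For ridge-convex weights in one degree of freedom, the non-convex joint optimization of two orthonormal systems has been solved for all sizes, and so has its version for mixed states of given spectra. For nonconstant weights with a finite minimum, the optimizers are the Fock rearrangements up to a common shift. This includes the leakage out of every disc, measured with any exponent $\kappa\geq3/2$.

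For flat scattering, which is the exponent $\kappa=0$, the answer obtained here is partial. It is exact for fixed sizes and sufficiently large area, and it is asymptotically sharp when only one size is fixed. Whether \eqref{eq:riesz} holds for $\kappa=0$ with all areas and all ranks is left open. A positive answer would imply that coherent states minimize the output entropy for every radial nonincreasing noise density.

\begin{thebibliography}{99}
\bibitem{jung} P. Jung, ``Weighted norms of ambiguity functions and Wigner distributions,'' arXiv:cs/0601017, 2006.
\bibitem{lieb} E. H. Lieb, ``Integral bounds for radar ambiguity functions and Wigner distributions,'' \emph{J. Math. Phys.}, vol. 31, 1990.
\bibitem{dtg} G. De Palma, D. Trevisan and V. Giovannetti, ``Passive states optimize the output of bosonic Gaussian quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{mgh} A. Mari, V. Giovannetti and A. S. Holevo, ``Quantum state majorization at the output of bosonic Gaussian channels,'' \emph{Nat. Commun.}, vol. 5, 2014.
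\bibitem{jp} P. Jaming and A. M. Powell, ``Uncertainty principles for orthonormal sequences,'' \emph{J. Funct. Anal.}, vol. 243, 2007.
\bibitem{daub} I. Daubechies, ``Time-frequency localization operators: a geometric phase space approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
\bibitem{depalma} G. De Palma, ``The Wehrl entropy has Gaussian optimizers,'' \emph{Lett. Math. Phys.}, vol. 108, 2018.
\bibitem{nt} F. Nicola and P. Tilli, ``The Faber--Krahn inequality for the short-time Fourier transform,'' \emph{Invent. Math.}, vol. 230, 2022.
\bibitem{abreu} L. D. Abreu, ``The isoperimetric inequality for the Ky Fan norm,'' arXiv:2607.28376, 2026.
\bibitem{gn} K. Gr\"ochenig and F. Nicola, ``On the concentration of the ambiguity function on centered balls,'' arXiv:2611.31326, 2026.
\bibitem{flandrin} P. Flandrin, ``Maximum signal energy concentration in a time-frequency domain,'' in \emph{Proc. ICASSP}, 1988.
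\bibitem{lo} E. H. Lieb and Y. Ostrover, ``Localization of multidimensional Wigner distributions,'' \emph{J. Math. Phys.}, vol. 51, 2010.
\bibitem{acm} T. Alvarez, T. Camper and M. Mitkovski, ``Orthogonality, spectral filling, and uncertainty,'' arXiv:2610.02484, 2026.
\bibitem{bipz} E. Br\'ezin, C. Itzykson, G. Parisi and J.-B. Zuber, ``Planar diagrams,'' \emph{Commun. Math. Phys.}, vol. 59, 1978.
\bibitem{davis} C. Davis, ``All convex invariant functions of Hermitian matrices,'' \emph{Arch. Math.}, vol. 8, 1957.
\bibitem{lp} E. H. Lieb and G. K. Pedersen, ``Convex multivariable trace functions,'' \emph{Rev. Math. Phys.}, vol. 14, 2002.
\bibitem{mnpp} D. Malicet, I. Nourdin, G. Peccati and G. Poly, ``Squared chaotic random variables: new moment inequalities with applications,'' \emph{J. Funct. Anal.}, vol. 270, 2016.
\bibitem{kiselman} C. O. Kiselman, ``The partial Legendre transformation for plurisubharmonic functions,'' \emph{Invent. Math.}, vol. 49, 1978.
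\bibitem{folland} G. B. Folland, \emph{Harmonic Analysis in Phase Space}. Princeton University Press, 1989.
\bibitem{oldfield} J. P. Oldfield, ``Two-term Szeg\H{o} theorem for generalised anti-Wick operators,'' \emph{J. Spectr. Theory}, vol. 5, 2015; arXiv:1404.2256.
\end{thebibliography}
\end{document}
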